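# Uniform Rates for Nonparametric M-regression with Unknown Scale, Error Law and Contamination Level for Functional Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider equivariant robust regression of a scalar response on a functional covariate, for strongly mixing observations with coefficients $O(l^{-a})$, $a>3$. We construct a local M-estimator which optimizes over the scale and the score function and takes medians over time. Suppose that the regression function is $\gamma$-Hölder, the errors are symmetric with bounded conditional median absolute deviation, and the joint small ball probabilities satisfy a standard bound. Then the uniform almost complete rate is $h^\gamma+\sqrt{\log n/(n\phi(h))}$ whenever this quantity tends to zero, where $h$ is the bandwidth and $\phi$ the small ball function. No entropy condition and no smoothness of the scale are needed.

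We also determine the minimax uniform rate, up to constants, when the errors are within total variation distance $\epsilon_n\to0$ of any fixed symmetric log-concave law. This result assumes $\gamma\le1$, a homogeneous design and bounded pair densities. Given the Hölder constants, the rate is attained without knowledge of the error law, of $\epsilon_n$ or of the dependence. It can be polynomially faster than the usual rate, and polynomially slower than the sum of $\epsilon_n$ and the uncontaminated rate.

**Keywords:** Scale parameter; Robust estimation; Functional dependent data; Contamination; Minimax rate

**MSC 2010 No.:** 62G35, 62G08, 62G20

## 1. Introduction

Regression on a curve is often performed with serially dependent data whose responses contain outliers; see Ferraty and Vieu (2006) for the nonparametric framework. Local M-estimators are a natural tool for such data. Their equivariant version was studied for mixing Euclidean observations by Boente and Fraiman (1989). Functional covariates with a known scale were treated by Azzedine et al. (2008) and Attouch et al. (2012). Boente and Vahnovan (2015) allowed an unknown scale for independent data, using the entropy method of Ferraty et al. (2010).

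For strongly mixing data and symmetric errors, Mebsout et al. (2020, Theorem 3.3) state the uniform almost complete rate

$$h^{\gamma}+\sqrt{\frac{\Gamma_S(\log n/n)}{n\phi(h)}}.\tag{1}$$

Here $\Gamma_S$ is the Kolmogorov entropy of the estimation set, and $\gamma$ is the smaller of the Hölder orders of the regression and scale functions. The recent uniform rates of Matsuoka and Torrent (2026), for the local linear estimator, assume geometric mixing and logarithmic entropy. Medians over time blocks have been used for mixing data by Lerasle and Oliveira (2011) and by Lovas and Tukora (2026), who apply them to the Nadaraya–Watson estimator.

Another line of work adapts to the error law for independent data. Chichignoud and Lederer (2014) and Young et al. (2026) choose the score of a local fit from the sample. Jirak et al. (2014) obtain fast rates for one-sided irregular errors. For the centre of an unknown symmetric log-concave density, Compton and Valiant (2025) attain the Hellinger two-point rate up to logarithms, and Wang and Gao (2026) give an instance-optimal estimator. Compton and Schramm (2026) consider linear regression.

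Our aim is to improve (1) while handling dependence, contamination and an unknown error law together. We change the estimator, and obtain two results for mixing exponents $a>3$.

First, under a bound on joint small ball probabilities, the entropy in (1) is replaced by $\log n$, and $\gamma$ refers to the regression function alone. The bandwidth need only satisfy $h\to0$ and $n\phi(h)/\log n\to\infty$.

Second, under the additional assumptions (H5)–(H7) below, we find the minimax uniform rate for every symmetric log-concave law and every vanishing contamination level, and we attain it without knowing either. In this model the dependence costs only a constant factor. To our knowledge, this joint dependence of the uniform rate on the error law and the contamination has not been determined before, even for independent data.

Several ideas are borrowed. Locating a centre by testing symmetry goes back to Schuster and Narvarte (1973) and is central in Compton and Valiant (2025). Censored likelihood ratios and least favourable pairs are due to Huber (1965). Our discretization of log-concave tails is related to the dyadic quantiles of Wang and Gao (2026). The use of random signs with dyadic partitions follows Rio (2000), and the bandwidth rule is of the type introduced by Lepski (1990).

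Section 2 defines the estimator. Section 3 gives a uniform deviation bound, the rates and their optimality. Section 4 computes the rates in some examples.

## 2. Basic definitions and notation

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be identically distributed as $(X,Y)$, with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $\mu$ be the law of $X$, let $S\subset\mathcal F$ be compact, and let $B(x,h)$ denote an open ball. Put

$$\phi(h)=\inf_{x\in S}\mu(B(x,h)).$$

**Cells.** Given $h>0$, fix a maximal set $x_1,\dots,x_M\in S$ with mutual distances at least $2h$. The cells $B_j=B(x_j,h)$ are disjoint, and the balls $B(x_j,2h)$ cover $S$.

**Scores.** Let $K=\lceil8\log n\rceil$. Let $\Psi$ be the set of odd nondecreasing functions $\psi$ such that:

- on $(0,\infty)$, $\psi$ takes its values in $\{0,1,2^{-1},\dots,2^{-K}\}$;
- $\psi$ is constant on $(1,\infty)$ and on each member of some partition of $(0,1]$ into at most $K$ dyadic intervals.

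There are at most $4^K$ such partitions, and at most $4^{K+1}$ monotone sequences of values for each. Hence $\log|\Psi|=O(\log n)$.

**Time segments.** Put $A=5000$; we make no attempt to optimize constants. Let $k$ be the least odd integer not smaller than $A\log(n|\Psi|)$. For $n\ge2k$, set

$$m=\lfloor n/(2k)\rfloor,\qquad I_r=\{2(r-1)m+1,\dots,(2r-1)m\},\quad r=1,\dots,k.$$

Thus $k\asymp\log n$ and $m\asymp n/\log n$.

**The estimator.** For $0<c\le1$, the function $\psi-\frac c4\psi^2$ is nondecreasing. Define

$$T_j^\pm(t)=\sup_{\psi\in\Psi,\ \sigma>0,\ 0<c\le1}\left\{\operatorname*{med}_{1\le r\le k}\sum_{i\in I_r,\ X_i\in B_j}\Big(\psi-\frac c4\psi^2\Big)\Big(\pm\frac{Y_i-t}{\sigma}\Big)-\frac Ac\right\}.$$

The function $T_j^+$ is nonincreasing and $T_j^-$ is nondecreasing. We take their crossing point,

$$\widehat\theta_j=\tfrac12\sup\{t:T_j^+(t)>T_j^-(t)\}+\tfrac12\inf\{t:T_j^+(t)<T_j^-(t)\}.$$

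If either term is infinite, we use the median of all responses. For $x\in S$, set $\widehat\theta_h(x)=\widehat\theta_j$, where $x_j$ is the first nearest centre to $x$. This estimator is location and scale equivariant, and it uses no preliminary scale estimate.

**The detection modulus.** Let $\xi$ have a distribution function $F$ symmetric about zero, and let $\eta>0$, $\epsilon\ge0$. Call a shift $\delta>0$ *detectable* if, for some $\psi\in\Psi$ and $\sigma>0$,

$$E_1>\sqrt{\eta E_2}+\eta+\epsilon,\qquad\text{where } E_l=\mathbb E\,\psi^l\Big(\frac{\xi+\delta}{\sigma}\Big).\tag{2}$$

Let $\rho(F;\eta,\epsilon)$ be the infimum of the detectable shifts. It is nondecreasing in $\eta$ and $\epsilon$, infinite for $\eta\ge1$, and proportional to the scale of $\xi$.

## 3. Main results

The letters $C,C'$ denote positive constants which may change from line to line. We write $W_n=O_{a.co}(r_n)$ if $\sum_n\mathbb P(|W_n|>Cr_n)<\infty$ for some $C$. The law of the observations may depend on $n$, provided the constants in the assumptions do not.

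The mixing coefficient $\alpha(l)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $i\geq1$, $E\in\sigma(Z_1,\dots,Z_i)$ and $E'\in\sigma(Z_{i+l},\dots)$. Real variables $W,W'$ measurable with respect to these two $\sigma$-fields satisfy the classical inequality (see Rio (2000))

$$|\operatorname{cov}(W,W')|\le4\alpha(l)\|W\|_\infty\|W'\|_\infty.\tag{3}$$

Let $V_j\in[0,\infty]$ be the smallest number such that

$$\operatorname{Var}\sum_{i\in I}f(Y_i)\mathbb 1_{B_j}(X_i)\le|I|\Big(2\,\mathbb E\big[f^2(Y)\mathbb 1_{B_j}(X)\big]+V_j\Big)\tag{4}$$

for all measurable $f$ with $|f|\le1$ and all finite sets $I$ of consecutive indices.

The general rate uses the following assumptions.

**(H1)** $\phi(h)>0$ for every $h>0$.

**(H2)** $|\theta(x)-\theta(x')|\le L\,d(x,x')^\gamma$ for some $L,\gamma>0$.

**(H3)** The law of $Y-\theta(X)$ given $X=x$ is within total variation distance $\epsilon_n\ge0$ of a symmetric law $F_x$, measurable in $x$. For some $s>0$, every $F_x$ gives mass at least $1/2$ to $[-s,s]$.

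**(H4)** **i)** $\alpha(l)\le C_\alpha l^{-a}$ for some $a>3$.

**ii)** For some $\beta\in[0,1]$ and $D\geq1$, all $i\ne i'$ and all balls $B$ centred in $S$,
$$\mathbb P(X_i\in B,\ X_{i'}\in B)\le D\mu(B)^{1+\beta}.$$

Assumption (H4 ii) always holds with $\beta=0$. For the minimax result we add:

**(H5)** $\gamma\le1$, $\epsilon_n\to0$, and $F_x=F$ for a fixed law $F$ with an even log-concave density $p$.

**(H6)** For $i\ne i'$, the law of $(Z_i,Z_{i'})$ has a density bounded by $D\ge1$ with respect to the product of its marginals.

**(H7)** $\mu(S)>0$. For some $\nu>0$ and all $x\in S$, $0<h\le1$, we have $\mu(B(x,h))\le C\phi(h)\le C'h^\nu$.

### 3.1. Uniform deviation results

The first theorem needs none of (H1)–(H7). For a cell of positive mass, let $G_j$ be the distribution function of $Y$ given $X\in B_j$, and put $N_j=m\mu(B_j)$.

**Theorem 3.1.**

*For each cell of positive mass, fix a symmetric distribution function $F_j$ and numbers $t_j\in\mathbb R$, $b_j,e_j\ge0$ such that*

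$$F_j(y-b_j)-e_j\le G_j(t_j+y)\le F_j(y+b_j)+e_j\qquad\text{for all }y.\tag{5}$$

*Then, with probability at least $1-n^{-2}-Cn^2\alpha(m)\log n$, where $C$ is absolute, all these cells satisfy*

$$|\widehat\theta_j-t_j|\le b_j+\rho\Big(F_j;\ \frac{9A}{N_j},\ 4e_j+\frac{A\sqrt{mV_j}}{N_j}\Big).\tag{6}$$

**Proof:**

We may discard the cells for which the right side is infinite. In particular, $N_j\ge1$ from now on. Put

$$W_{rj}(f)=\sum_{i\in I_r}f(Y_i)\mathbb 1_{B_j}(X_i)-N_j\int f\,dG_j.$$

Let $\mathcal Q$ be the class of quasi-convex functions $f:\mathbb R\to[0,1]$. It is closed under pointwise limits, and each set $\{f>z\}$ is a union of at most two intervals.

We first encode the observations by uniform variables. Choose disjoint intervals $[a_j,a_j+\mu(B_j))\subset[0,1)$, and independent uniform variables $U_i'$ that are independent of the data. If $X_i\in B_j$, set

$$U_i=a_j+\mu(B_j)\big[(1-U_i')G_j(Y_i-)+U_i'G_j(Y_i)\big].$$

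If $X_i$ lies in no retained cell, use $U_i'$ to place $U_i$ uniformly in the rest of $[0,1)$.

Each $U_i$ is uniform. Almost surely it determines the cell of $X_i$, and within a cell $Y_i$ is a nondecreasing function of $U_i$. Integrating out the independent $U_i'$ shows that the mixing coefficients of $(U_i)$ are at most $\alpha$. Let $\mathcal G_r$ be generated by the $U_i$ with $i\in I_1\cup\dots\cup I_r$, with $\mathcal G_0$ trivial. We need two lemmas.

**Lemma 3.1.**

*There are events $\Omega_r\in\mathcal G_{r-1}$ with $\sum_{r\le k}\mathbb P(\Omega_r^c)\le Cn^2\alpha(m)\log n$ such that, on $\Omega_r$, for all $j$ and $f\in\mathcal Q$,*

$$\mathbb E\big[W_{rj}(f)^2\mid\mathcal G_{r-1}\big]\le v_j(f):=2N_j\int f^2dG_j+mV_j+9.$$

**Proof:**

Let $\pi_r$ be the measure on $[0,1)^2$ with a unit mass at $(U_i,U_{i'})$ for each $(i,i')\in I_r^2$. Using regular conditional laws, set
$$R_r=\mathbb E[\pi_r\mid\mathcal G_{r-1}]-\mathbb E\pi_r.$$

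Take a finite partition of the square into sets $Q$, and independent random signs $\zeta_Q$. By Jensen's inequality,
$$\max_Q|R_r(Q)|\le\mathbb E_\zeta\Big|\sum_Q\zeta_QR_r(Q)\Big|.$$
For fixed signs, the variable $\sum_Q\zeta_Q\pi_r(Q)$ is bounded by $m^2$. Applying (3) to this variable and to the sign of its centred conditional expectation gives

$$\mathbb E\max_Q|R_r(Q)|\le4m^2\alpha(m),$$

whatever the size of the partition.

Let $l$ be the least integer with $2^l\ge8m^2$. A half-open interval with endpoints in $2^{-l}\mathbb Z$ is a disjoint union of dyadic intervals, at most two from each generation $0,\dots,l$. So the maximum of $|R_r|$ over grid rectangles has expectation at most $16(l+1)^2m^2\alpha(m)$.

Both marginals of $\mathbb E\pi_r$ equal $m^2$ times Lebesgue measure. Hence any rectangle lies between two grid rectangles whose $\mathbb E\pi_r$-masses differ by at most $4m^22^{-l}\le1/2$. Let $\Omega_r$ be the event that $|R_r|\le1/2$ on every grid rectangle. On $\Omega_r$, we have $|R_r|\le1$ on every rectangle. By Markov's inequality,

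$$\sum_r\mathbb P(\Omega_r^c)\le32k(l+1)^2m^2\alpha(m)\le Cn^2\alpha(m)\log n.$$

Finally, write $f(Y_i)\mathbb 1_{B_j}(X_i)-\mu(B_j)\int f\,dG_j=\tilde f(U_i)$. By the layer-cake formula, $\tilde f$ is a signed mixture of indicators of intervals, of total mass at most 3. Since $W_{rj}(f)^2=\pi_r(\tilde f\otimes\tilde f)$, its conditional and unconditional expectations differ by at most 9 on $\Omega_r$. The result follows from (4). ∎

**Lemma 3.2.**

*Fix $j$ and a family $(f_\sigma)_{\sigma>0}\subset\mathcal Q$ which is pointwise nonincreasing in $\sigma$. On $\bigcap_r\Omega_r$, outside an event of probability at most $4N_je^{-k/415}$, the following holds. For each $\sigma$, all but at most $k/8$ indices $r$ satisfy*

$$|W_{rj}(f_\sigma)|\le23\Big(N_j\int f_\sigma^2\,dG_j+mV_j+1\Big)^{1/2}.$$

**Proof:**

Fix $f\in\mathcal Q$. By Lemma 3.1, the event $\Omega_r\cap\{|W_{rj}(f)|>6\sqrt{v_j(f)}\}$ has conditional probability at most $1/36$ given $\mathcal G_{r-1}$. By the Azuma–Hoeffding inequality, more than $k/16$ of these events occur with probability at most
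$$\exp\{-2k(1/16-1/36)^2\}\le e^{-k/415}.$$

Group the values of $\sigma$ according to the integer part of $N_j\int f_\sigma dG_j$. There are at most $2N_j$ groups. The infimum $\underline f$ and the supremum $\overline f$ over a group are monotone limits. They therefore belong to $\mathcal Q$ and satisfy $N_j\int(\overline f-\underline f)\,dG_j\le1$. For $\sigma$ in the group,

$$W_{rj}(\underline f)-1\le W_{rj}(f_\sigma)\le W_{rj}(\overline f)+1,\qquad v_j(\underline f)\le v_j(\overline f)\le v_j(f_\sigma)+4.$$

Apply the first bound to the at most $4N_j$ functions $\underline f,\overline f$, and note that $6\sqrt{13}+1<23$. ∎

We return to the theorem. For each cell, fix a shift $\delta_j$ that is detectable for the arguments of $\rho$ in (6). For each $\psi\in\Psi$ and each of the four points $t=t_j\pm b_j$, $t=t_j\pm(b_j+\delta_j)$, put $\psi_\sigma(y)=\psi((y-t)/\sigma)$.

Apply Lemma 3.2 to the positive part, the negative part and the square of $\psi_\sigma$. Since $\sum_jN_j\le m$, the total exceptional probability is at most $48m|\Psi|e^{-k/415}\le n^{-2}$. We work on the remaining part of $\bigcap_r\Omega_r$ and drop the index $j$.

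Let $g=\psi_\sigma-\frac c4\psi_\sigma^2$ and $\tau=A+69\sqrt{mV}$. For at least $5k/8$ indices $r$,

$$|W_r(g)|\le69\Big(N\int\psi_\sigma^2dG+mV+1\Big)^{1/2}\le\frac c4N\int\psi_\sigma^2dG+\frac Ac+\tau,$$

because $69^2\le A$. Therefore

$$N\int\Big(\psi_\sigma-\frac c2\psi_\sigma^2\Big)dG-\frac Ac-\tau\ \le\ \operatorname*{med}_r\sum_{i\in I_r,\,X_i\in B}g(Y_i)\ \le\ N\int\psi_\sigma\,dG+\frac Ac+\tau.\tag{7}$$

By (5), every nondecreasing $f$ with oscillation at most 2 satisfies

$$\mathbb Ef(\xi-b)-2e\le\int f(y-t_j)\,dG(y)\le\mathbb Ef(\xi+b)+2e,\qquad \xi\sim F.$$

This applies to all rescalings of $\psi$ and of $\psi-\frac c2\psi^2$.

At $t=t_j+b$, the symmetry of $F$ gives $\int\psi_\sigma dG\le2e$. By (7) and its reflected version,

$$T^+(t_j+b)\le\tau',\qquad T^-(t_j-b)\le\tau',\qquad\text{where }\tau'=\tau+2eN.$$

At $t=t_j-b-\delta$, choose $\psi$ and $\sigma$ which detect $\delta$. Put $\eta=A/N$ and $c=\min(1,\sqrt{\eta/E_2})$. Then (7) and (2) give

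$$T^+(t_j-b-\delta)\ge N\Big(E_1-\frac c2E_2-\frac{2\eta}c\Big)-\tau'\ge N\Big(E_1-\frac52\sqrt{\eta E_2}-2\eta\Big)-\tau'>\tau'.$$

The last step uses $2\tau'/N=2\eta+4e+138\sqrt{mV}/N$. By reflection, $T^-(t_j+b+\delta)>\tau'$.

By monotonicity, $T^+-T^-$ is positive at $t_j-b-\delta$ and negative at $t_j+b+\delta$. Hence $|\widehat\theta_j-t_j|\le b_j+\delta_j$ for all $j$. The probability bound does not depend on the $\delta_j$, so we may let them decrease to their infima. This proves (6). ∎

### 3.2. Uniform strong convergence rates

**Theorem 3.2.**

*Assume (H1)–(H4) with $\epsilon_n\le1/40$, and put $\chi=\max\{1,\ 2-(1+\beta)(1-1/a)\}$. If $h\to0$ and $n\phi(h)^\chi/\log n\to\infty$, then*

$$\sup_{x\in S}|\widehat\theta_h(x)-\theta(x)|=O_{a.co}\left(h^\gamma+\sqrt{\frac{\log n}{n\phi(h)^\chi}}+\epsilon_n\right).$$

*In particular, $\chi=1$ when $\beta\ge1/(a-1)$.*

**Proof:**

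We first show that a symmetric law $F$ with mass at least $1/2$ on $[-s,s]$ satisfies

$$\rho(F;\eta,\epsilon)\le8s(2\sqrt\eta+\epsilon)\qquad\text{if }2\sqrt\eta+\epsilon<1/8.\tag{8}$$

The score $\operatorname{sgn}(u)\mathbb 1_{\{|u|>1\}}$ belongs to $\Psi$ and gives $E_1=\mathbb P(\sigma-\delta<\xi\le\sigma+\delta)$. For $\delta\le s$, the average of this quantity over $\sigma\in(0,2s)$ is at least
$$\frac{\delta}{2s}\,\mathbb P(0\le\xi\le s)\ge\frac{\delta}{8s}.$$
Since $E_2\le1$, (8) follows.

Next, (3) and (H4) give

$$V_j\le2\sum_{l\ge1}\min\big\{(D+1)\mu(B_j)^{1+\beta},\ 4\alpha(l)\big\}\le C\mu(B_j)^{(1+\beta)(1-1/a)}.$$

Thus $N_j^{-1}$ and $mV_j/N_j^2$ are both $O(\log n/(n\phi(h)^\chi))$, uniformly in $j$.

Condition (5) holds with $t_j=\theta(x_j)$, $b_j=Lh^\gamma$, $e_j=\epsilon_n$, and $F_j$ equal to the $\mu$-average of $F_x$ over $B_j$. Moreover, $|\theta(x)-\theta(x_j)|\le L(2h)^\gamma$ when $x_j$ is nearest to $x$. The bound now follows from (6) and (8). The exceptional probability is $O(n^{-2}+n^{2-a}\log^{a+1}n)$, which is summable. ∎

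**Remark 3.1.**

Assumption (H9) of Mebsout et al. (2020) forces $\Gamma_S(\log n/n)\ge C\log n$. The covariance estimate in their Lemma 3.1 uses joint probabilities of order $\phi(\phi/n)^{1/a}+\phi^2$, which corresponds to $\beta\ge2/a\ge1/(a-1)$ when $n\phi\ge1$. In that setting, with $\epsilon_n=0$, the rate of Theorem 3.2 is never larger in order than (1). Their polynomial restrictions (H10 iii) on the bandwidth are not needed, and the scale may be discontinuous or vanish.

The bound (8) can be wasteful, and we now identify the correct order. For the density $p$ in (H5), put

$$w_\delta(u)=\frac{p(u-\delta)+p(u+\delta)}2,\qquad q_\delta(u)=\frac{p(u-\delta)-p(u+\delta)}{p(u-\delta)+p(u+\delta)},$$

with $q_\delta(u)=\operatorname{sgn}u$ where $w_\delta(u)=0$. Define

$$\omega(\eta,\epsilon)=\inf\left\{\delta>0:\ \int\min\Big(\frac{|q_\delta|}{\eta+\epsilon},\frac{q_\delta^2}{\eta}\Big)w_\delta\,du>1\right\}.\tag{9}$$

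This modulus interpolates between the Hellinger and total variation moduli. It is nondecreasing in both arguments, and infinite for $\eta\ge1$. Set

$$h_n=\inf\Big\{h>0:\ \omega\Big(\frac{\log n}{n\phi(h)},\epsilon_n\Big)\le Lh^\gamma\Big\},\qquad r_n=Lh_n^\gamma.$$

As $h_n$ is unknown, we select a bandwidth from $\mathcal H=\{2^{-l}:0\le l\le\lceil\log^2n\rceil\}$. Let $\widehat h(x)$ be the smallest $h\in\mathcal H$ for which the intervals

$$\big[\widehat\theta_{h'}(x)-4Lh'^\gamma,\ \widehat\theta_{h'}(x)+4Lh'^\gamma\big],\qquad h'\in\mathcal H,\ h'\ge h,$$

have a common point. Put $\widetilde\theta(x)=\widehat\theta_{\widehat h(x)}(x)$. The only model parameters used by $\widetilde\theta$ are $L$ and $\gamma$.

**Theorem 3.3.**

*Fix $\mu$ satisfying (H1) and (H7), and fix $p$, $\gamma$ and $(\epsilon_n)$ as in (H5). Let $\mathcal P_n$ be the class of pairs $(\theta,\mathbb P)$ with $X\sim\mu$ which satisfy (H2), (H3) with $F_x=F$, (H4 i) and (H6), with fixed constants. There are $C,C'>0$ such that:*

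*a)* $\displaystyle\sum_n\ \sup_{\mathcal P_n}\mathbb P\Big(\sup_{x\in S}|\widetilde\theta(x)-\theta(x)|>Cr_n\Big)<\infty.$

*b) For all large $n$, every estimator $\theta^*$, even one which depends on $p$, $\mu$ and $\epsilon_n$, satisfies*

$$\sup_{\mathcal P_n}\mathbb P\Big(\sup_{x\in S}|\theta^*(x)-\theta(x)|\ge C'r_n\Big)\ge\frac1{10}.$$

*The lower bound already holds for independent observations.*

**Proof:**

Fix $u_0>0$ with $p(u_0)\ge p(0)/2$. Then $u_0p(0)\le1$. Write

$$J_c(\delta)=\int\min(|q_\delta|,\ q_\delta^2/c)\,w_\delta\,du.$$

With $c=\eta/(\eta+\epsilon)$, the inequality in (9) reads $J_c(\delta)>\eta+\epsilon$. For every bounded odd $f$ and $\xi\sim F$,

$$\mathbb Ef(\xi+\delta)=\int fq_\delta w_\delta,\qquad\mathbb Ef^2(\xi+\delta)=\int f^2w_\delta.\tag{10}$$

For $\delta\le u_0$, the function $q_\delta$ is odd and, by log-concavity, nondecreasing. The next two lemmas show that constant factors in the arguments of $\omega$ are harmless, and that $\Psi$ contains a nearly optimal score for every $p$.

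**Lemma 3.3.**

*a) If $0<c\le1$, $z\ge4$ and $z\delta\le u_0$, then $J_c(z\delta)\ge zJ_c(\delta)/16$. Consequently, for $z\ge1$,*
$$\omega(z\eta,z\epsilon)\le16z\,\omega(\eta,\epsilon)$$
*whenever the right side is less than $u_0$.*

*b) We have $\omega(\eta,\epsilon)\ge\epsilon/(2p(0))$. Also $\omega(\eta,\epsilon)\le(3\sqrt\eta+\epsilon)/p(0)$ whenever this bound is less than $u_0$.*

**Proof:**

*Proof of Part a).* For every $t\ge0$,

$$\mathbb P(|\xi-t|\le z\delta)\ge\frac z4\,\mathbb P(|\xi-t|\le\delta).\tag{11}$$

If $t\ge z\delta$, this holds because $p$ is nonincreasing on $[t-z\delta,t+\delta]$. If $t<z\delta$, the left side is at least $z\delta p(0)/2$, and the probability on the right is at most $2\delta p(0)$.

Let $f$ be $q_\delta/c$ truncated to $[-1,1]$, and put $M_l(v)=\mathbb Ef^l(\xi+v)$. By (10),
$$M_1(\delta)=J_c(\delta),\qquad cM_2(\delta)\le J_c(\delta).$$
Up to a null set, $f$ is a positive mixture of the steps $\operatorname{sgn}(u)\mathbb 1_{\{|u|>t\}}$. So (11) gives $M_1(z\delta)\ge zJ_c(\delta)/4$.

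For $u\le u'$, we have $f^2(u')-f^2(u)\le2(f(u')-f(u))$. Hence $M_2(z\delta)\le M_2(\delta)+2M_1(z\delta)$. Finally, $fq-\frac c4f^2\le\min(|q|,q^2/c)$ for every real $q$. Therefore

$$J_c(z\delta)\ge M_1(z\delta)-\frac c4M_2(z\delta)\ge\Big(\frac z8-\frac14\Big)J_c(\delta)\ge\frac z{16}J_c(\delta).$$

The assertion about $\omega$ follows because multiplying both $\eta$ and $\epsilon$ by $z$ leaves $c$ unchanged.

*Proof of Part b).* We have $\int|q_\delta|w_\delta=\mathbb P(|\xi|\le\delta)\le2p(0)\delta$, which gives the lower bound. For the upper bound, increase $\epsilon$ to $\epsilon+\sqrt\eta$, so that $c\le\sqrt\eta$. At $\delta=(3\sqrt\eta+\epsilon)/p(0)<u_0$,

$$J_c(\delta)\ge\mathbb P(|\xi|\le\delta)-c/4\ge p(0)\delta-\sqrt\eta/4>\eta+\epsilon+\sqrt\eta.\qquad∎$$

**Lemma 3.4.**

*If $\eta\ge1/n$ and $704\,\omega(\eta,\epsilon)<u_0$, then $\rho(F;\eta,\epsilon)\le704\,\omega(\eta,\epsilon)$.*

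**Proof:**

Let $c=\eta/(\eta+\epsilon)$. By Lemma 3.3 a), it suffices to show that $\delta\le u_0$ is detectable when $J_c(\delta)\ge44(\eta+\epsilon)$.

*Step 1: a dyadic partition.* The survival function of a log-concave density is log-concave. Hence $H(u)=-\log\mathbb P(\xi+\delta>u)$ is convex and nondecreasing. Choose $\sigma>\delta$ with $H(\sigma)=\log n$.

The tangent inequality $H(u)\ge\log2+2p(0)(u-\delta)$ gives $p(0)\sigma\le1+\frac12\log n\le n$. Also $H'\le np(0)$ almost everywhere on $[0,\sigma]$. So $v\mapsto H(\sigma v)$ is $n^2$-Lipschitz on $[0,1]$, with total increment at most $\log n$.

Call a dyadic subinterval of $(0,1]$ *heavy* if this function increases by more than 1 on it. The heavy intervals form a tree with at most $2\log_2n+1$ generations. We count its nodes.

- Those with no heavy child are disjoint, so there are at most $\log n$ of them.
- Those with two heavy children are no more numerous than those with none.
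- By convexity, the heavy intervals of any generation form a run ending at 1. So each generation has at most one interval with exactly one heavy child.

Splitting all heavy intervals thus gives a partition with at most $2\log n+2\log_2n+2\le K$ members, none of them heavy. After multiplication by $\sigma$, denote its endpoints by $0=y_0<\dots<y_R=\sigma$.

Let $\Xi=|\xi+\delta|$, which has density $2w_\delta$ on $(0,\infty)$. For $u\geq0$, we have $\exp(-H(u))\le\mathbb P(\Xi>u)\le2\exp(-H(u))$. Since $2\exp(1)<5.5$, it follows that

$$\mathbb P(\Xi>y_{l-1})\le5.5\,\mathbb P(\Xi>y_l),\qquad\mathbb P(\Xi>y_R)\le2/n.\tag{12}$$

*Step 2: the score.* For nondecreasing $g:[0,\infty)\to[0,1]$, let $g^\flat$ equal $g(y_l)$ on $(y_l,y_{l+1}]$ and $g(y_R)$ beyond $y_R$. Applying (12) to each level set of $g$ gives

$$\mathbb Eg(\Xi)\le5.5\,\mathbb Eg^\flat(\Xi)+2/n.\tag{13}$$

On $[0,\infty)$, put $f=\min(1,q_\delta/c)$. Round $f^\flat$ down to the set $\{0,1,\dots,2^{-K}\}$ and extend it oddly. The result is $\psi(\cdot/\sigma)$ for some $\psi\in\Psi$, and on $(0,\infty)$,
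$$\tfrac12f^\flat-2^{-K}\le\psi(\cdot/\sigma)\le q_\delta/c.$$
By (10), $E_2\le E_1/c$. By (13) with $g=fq_\delta$,

$$E_1\ge\tfrac12\mathbb E(fq_\delta)^\flat(\Xi)-2^{-K}\ge\frac{J_c(\delta)}{11}-\frac1n\ge3(\eta+\epsilon).$$

Consequently $\sqrt{\eta E_2}+\eta+\epsilon\le E_1/\sqrt3+E_1/3<E_1$, which is (2). ∎

We return to the theorem. The set defining $h_n$ is a half-line, and $h_n\to0$ by (H1) and Lemma 3.3 b). Since $\omega(\eta,\epsilon)=\infty$ for $\eta\ge1$, (H7) gives $h_n\ge Cn^{-1/\nu}$.

*Proof of Part a).* We first show that $V_j=0$ for small cells. For $i\neq i'$, the form $\operatorname{cov}(f(Z_i),g(Z_{i'}))$ defines an operator on functions of $(X,Y)$. By (H6), its norm from $L^1$ to $L^\infty$ is at most $D$. By (3), its norm from complex $L^\infty$ to $L^1$ is at most $16\alpha(|i-i'|)$. The Riesz–Thorin theorem then bounds its norm on $L^2$ by $4\sqrt{D\alpha(|i-i'|)}$.

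If $f$ is supported in $B_j\times\mathbb R$, then also $(\mathbb E|f|)^2\le\mu(B_j)\mathbb Ef^2$. Hence

$$\operatorname{Var}\sum_{i\in I}f(Z_i)\le|I|\,\mathbb Ef^2\,\Big(1+2\sum_{l\ge1}\min\big\{D\mu(B_j),\ 4\sqrt{D\alpha(l)}\big\}\Big).$$

The series tends to zero with $\mu(B_j)$, by dominated convergence. So there is a constant $h_0>0$ such that all $V_j$ vanish when $h\le h_0$. For any $h$, we have $V_j\le8\sum_l\alpha(l)$.

Apply Theorem 3.1 to every $h\in\mathcal H$, with $F_j=F$, $t_j=\theta(x_j)$, $b_j=Lh^\gamma$ and $e_j=\epsilon_n$. The exceptional probabilities are summable, uniformly over $\mathcal P_n$. Outside the exceptional events,

$$\sup_S|\widehat\theta_h-\theta|\le3Lh^\gamma+\rho_h\qquad\text{for all }h\in\mathcal H,$$

where $\rho_h$ is the largest of the moduli in (6).

By (8), $\rho_h\to0$ uniformly over $h>h_0$. For $2h_n\le h\le h_0$, put $\eta_*=\log n/(n\phi(2h_n))$. Lemmas 3.3 and 3.4 give, for a constant $z$ and all large $n$,

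$$\rho_h\le\rho(F;z\eta_*,z\epsilon_n)\le C\,\omega(\eta_*,\epsilon_n)\le CL(2h_n)^\gamma.$$

Therefore, for large $n$, there is $h_*\in\mathcal H$ with $h_*\le Ch_n$ such that $\rho_h\le Lh^\gamma$ for all $h\ge h_*$ in $\mathcal H$. All the corresponding intervals contain $\theta(x)$. It follows that $\widehat h(x)\le h_*$ and $|\widetilde\theta(x)-\widehat\theta_{h_*}(x)|\le8Lh_*^\gamma$. Thus $\sup_S|\widetilde\theta-\theta|\le12Lh_*^\gamma\le Cr_n$.

*Proof of Part b).* Take $h=h_n/4$ and its cells $B_1,\dots,B_M$. By (H7), their masses are at most $\bar\phi=C\phi(h)$, and $M\ge C'/\phi(2h)\to\infty$. Put

$$\eta=\min\Big\{\frac12,\ \frac{\log M}{8n\bar\phi}\Big\}.$$

We claim that $\omega(\eta,\epsilon_n)\ge Cr_n$ for large $n$. Fix $b>0$ with $b\gamma/\nu<(1-b)/2$, and distinguish two cases.

i) Suppose that $\phi(2h)\le n^{-b}$. Then $\log M\ge C\log n$, so $z\eta\ge\min\{1,\log n/(n\phi(h))\}$ for a constant $z\geq1$. As $h<h_n$, we have $\omega(z\eta,z\epsilon_n)>Lh^\gamma$. Lemma 3.3 a) gives $\omega(\eta,\epsilon_n)\ge\min(u_0,Lh^\gamma)/(16z)$.

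ii) Suppose that $\phi(2h)>n^{-b}$. Then $h^\gamma\ge Cn^{-b\gamma/\nu}$. As $2h<h_n$, Lemma 3.3 b) gives
$$Lh^\gamma\le C\big(\sqrt{n^{b-1}\log n}+\epsilon_n\big).$$
The square root is $o(h^\gamma)$, so $\epsilon_n\ge Ch^\gamma$. The lower bound in Lemma 3.3 b) proves the claim.

We can therefore choose $\delta=C'r_n$ with $\delta<\omega(\eta,\epsilon_n)$ and $\delta\le Lh^\gamma/2$. For $\zeta\in\{-1,1\}^M$, define

$$\theta_\zeta=\sum_j\zeta_jg_j,\qquad g_j(x)=\Big(\delta-\frac L2d(x,x_j)^\gamma\Big)_+.$$

Each $g_j$ vanishes outside $B_j$ and has Hölder constant $L/2$. Hence $\theta_\zeta$ satisfies (H2).

Let $c=\eta/(\eta+\epsilon_n)$. For $0<v\le\delta$, let $\tilde q_v$ equal $q_v$ where $|q_v|\le c$, and $cq_v$ elsewhere. Since $v<\omega(\eta,\epsilon_n)$, we have $J_c(v)\le\eta+\epsilon_n$. Therefore

$$\int|q_v-\tilde q_v|w_v\le(1-c)J_c(v)\le\epsilon_n,\qquad\int\tilde q_v^2w_v\le cJ_c(v)\le\eta.\tag{14}$$

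Consider independent observations with $X\sim\mu$. Given $X=x$ with $v=g_j(x)>0$, let $Y$ have density $w_v(1+\zeta_j\tilde q_v)$. This is a density because $w_v$ is even, $\tilde q_v$ is odd and $|\tilde q_v|\le1$. At all other $x$, let $Y$ have density $p$. Since $p(\cdot\mp v)=w_v(1\pm q_v)$, the first inequality in (14) shows that this model, paired with $\theta_\zeta$, belongs to $\mathcal P_n$.

By the second inequality in (14), the Hellinger affinity of the two possible conditional laws at $x$ is
$$\int w_v\sqrt{1-\tilde q_v^2}\ \ge\ 1-\eta.$$
Give $\zeta$ the uniform prior and condition on the covariates. If $n_j$ of them lie in $B_j$, Le Cam's inequality bounds the Bayes error for $\zeta_j$ from below by
$$\tfrac14(1-\eta)^{2n_j}\ge\tfrac14\exp(-4\eta n_j).$$
The posterior factorizes and the cells are conditionally independent. So any rule recovers all the signs with conditional probability at most
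$$\exp\Big\{-\frac14\sum_j\exp(-4\eta n_j)\Big\}.$$

By Markov's inequality, $M^{-1}\sum_jn_j\le2n\bar\phi$ with probability at least $1/2$. On that event, Jensen's inequality gives
$$\sum_j\exp(-4\eta n_j)\ge M\exp(-8\eta n\bar\phi)\ge1.$$
Some sign is therefore wrong with probability at least $(1-\exp(-1/4))/2>1/10$. Since $\theta_\zeta(x_j)=\zeta_j\delta$, an estimator with uniform error below $\delta$ recovers every sign. This completes the proof of Theorem 3.3. ∎

## 4. Applications

### 4.1. Brownian covariates

Let each $X_i$ be a Brownian path on $[0,1]$, let $d$ be the uniform distance, and let $S$ be the set of 1-Lipschitz functions vanishing at zero. Then $\Gamma_S(\log n/n)\asymp n/\log n$. The entropy condition (H6 ii) of Mebsout et al. (2020) therefore fails for every bandwidth tending to zero.

The Cameron–Martin formula and the Brownian small ball estimate give $\phi(h)\ge C\exp(-\pi^2/(8h^2))$. Assume (H2), (H3) with $\epsilon_n=0$, and (H4 i). Theorem 3.2, with $\beta=0$ and $h=2/\sqrt{\log n}$, yields

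$$\sup_S|\widehat\theta_h-\theta|=O_{a.co}\big((\log n)^{-\gamma/2}\big).$$

### 4.2. Irregular errors under contamination

Assume the conditions of Theorem 3.3 with $\phi(h)\asymp h^\nu$, and write $\ell_n=\log n/n$.

For standard Gaussian errors, $q_\delta(u)=\tanh(\delta u)$, so $\int q_\delta^2w_\delta=O(\delta^2)$. Together with Lemma 3.3 b), this gives $\omega\asymp\sqrt\eta+\epsilon$ and

$$r_n\asymp\ell_n^{\gamma/(2\gamma+\nu)}+\epsilon_n.$$

The rate of Theorem 3.2 with $\chi=1$, optimized in $h$, thus cannot be improved in general.

Now let $p(u)\propto(1-u^2)^\kappa$ on $(-1,1)$, with $0<\kappa<1$. At distance $y\in[2\delta,1/2]$ from an endpoint, $w_\delta\asymp y^\kappa$ and $|q_\delta|\asymp\delta/y$. The remaining regions contribute $O(\delta^{1+\kappa}+\min(\delta,\delta^2/c))$ to $J_c(\delta)$. Hence, for small $\delta$ and uniformly in $c\in(0,1]$,

$$J_c(\delta)\asymp\int_{2\delta}^{1/2}\min\Big(\frac\delta y,\frac{\delta^2}{cy^2}\Big)y^\kappa\,dy\asymp\delta\min(1,\delta/c)^\kappa.$$

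For the uniform law $\kappa=0$, we have $J_c(\delta)=\delta$ directly. It follows that, for $0\le\kappa<1$,

$$\omega(\eta,\epsilon)\asymp\eta^{1/(1+\kappa)}+(\eta^\kappa\epsilon^{1-\kappa})^{1/(1+\kappa)}+\epsilon,$$

and the minimax rate is

$$r_n\asymp\ell_n^{\frac{\gamma}{(1+\kappa)\gamma+\nu}}+\big(\ell_n^{\kappa}\epsilon_n^{1-\kappa}\big)^{\frac{\gamma}{(1+\kappa)\gamma+\kappa\nu}}+\epsilon_n.\tag{15}$$

For $\kappa=1$ and $\epsilon_n=0$, the same integral is of order $\delta^2\log(1/\delta)$. Then $r_n\asymp n^{-\gamma/(2\gamma+\nu)}$, with no logarithm.

When $\gamma=\nu=1$, the best rate available from (1), without contamination, is $\ell_n^{1/3}$. The estimator $\widetilde\theta$ attains the following rates.

| Error law | Minimax uniform rate |
|---|---|
| Gaussian | $\ell_n^{1/3}+\epsilon_n$ |
| Semicircle ($\kappa=1/2$) | $\ell_n^{2/5}+(\ell_n\epsilon_n)^{1/4}+\epsilon_n$ |
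| Uniform ($\kappa=0$) | $\ell_n^{1/2}+\epsilon_n$ |

For semicircle errors with $\epsilon_n=\ell_n^{1/2}$, the rate is $\ell_n^{3/8}$. This is polynomially larger than both $\epsilon_n$ and the uncontaminated rate. Sampling error and contamination therefore do not simply add.

The fast rates also hold in the heteroscedastic model $Y=\theta(X)+\sigma(X)\xi$. Suppose that $\xi$ is independent of $X$ with one of the densities above, $0\le\kappa<1$, and that $\sigma\ge0$ is $\gamma$-Hölder. Since $|\xi|\le1$, condition (5) holds with $F_j$ the law of $\sigma(x_j)\xi$, $b_j=O(h^\gamma)$ and $e_j=0$. Under the same design and dependence assumptions, Theorem 3.1 and Lemma 3.4 give $\widehat\theta_h$ the rate (15) with $\epsilon_n=0$, at $h\asymp r_n^{1/\gamma}$. Cells with $\sigma(x_j)=0$ are covered by (8), on letting $s$ decrease to zero.

## 5. Conclusion

Optimizing over the scale and the score, and taking medians over time, gives an equivariant estimator whose uniform rate requires no entropy condition and no smoothness of the scale, for mixing exponents $a>3$. For contaminated symmetric log-concave errors, a homogeneous design and bounded pair densities, its adaptive version is minimax up to constants.

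These results concern the new estimator and make no claim about the plug-in kernel estimator. The bandwidth rule uses $L$ and $\gamma$, and the numerical constants were chosen for the proofs rather than for practice. We have not shown that $a>3$ is necessary. We also leave open the minimax rate without (H6) or without log-concavity.
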